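# Projection on the intersection of definable or smooth convex sets in generic position: invertible Newton matrices at every point

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the semi-smooth Newton method of Stošić, Xavier and Dodig for projecting a point $p$ on an intersection of closed convex sets. Their invertibility theorem requires smooth boundaries and independent normals at the solution. We assume that each set is either definable in an o-minimal structure (for instance, semialgebraic) or has a $C^{1,1}$ boundary. We prove that for almost every translation of the sets, provided that the translates meet, all generalized Jacobians at the solution are invertible, for all points $p$ simultaneously. This is false for $C^{1,\alpha}$ boundaries with $\alpha<1$, and also for piecewise $C^2$ boundaries. If each set is definable or has a $C^3$ boundary, then in these generic positions a safeguarded Newton method converges globally and superlinearly. Its iteration bounds are uniform over bounded sets of points $p$ and of starting points. For semialgebraic sets the bound is $O(\log\log(1/\varepsilon))$.

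*MSC:* 90C53, 49J52, 52A20, 03C64

*Keywords:* Projections; Semi-smooth Newton algorithm; Generalized Jacobian; O-minimal structures; Cap coverings

## 1. Introduction

Consider nonempty closed convex sets $E_1,\dots,E_n\subset\mathbb R^m$, $n\ge2$, with intersection $E$. We write $P_C$ for the projection on a closed convex set $C$, and $N_C(x)$ for its normal cone at $x$. The maps $P_{E_i}$ and their generalized Jacobians are regarded as available.

**Problem 1.** Assuming $E\neq\emptyset$, compute $P_E(p)$ for a given $p\in\mathbb R^m$.

The classical approach is Dykstra's cyclic algorithm [10]. Accelerations by supporting half-spaces are studied in [15]. Stošić, Xavier and Dodig [20] wrote Problem 1 as a system $F=0$ and applied the Newton method of Qi and Sun [17]. Their main theorem says that the generalized Jacobian of $F$ at the solution is invertible under two hypotheses: the boundaries are smooth (the proof uses second derivatives), and the spans of the normal cones at $P_E(p)$ are independent. The second hypothesis is their Condition 1. They remark, without proof, that it is generic.

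There are several related lines of work. Invertibility has been characterized for semidefinite constraints [21], and Lipschitz stability of composite optimality systems through generalized derivatives [12]. For polyhedral projection, Ding, Feng and Li [7] dispense with nondegeneracy by moving to a dual representative at which some generalized Jacobian is invertible.

The generic second-order theory of semialgebraic problems [3,9] perturbs the objective. In Problem 1 it therefore discards a null set of points $p$, including those at which the solution is not a smooth function of $p$. First-order qualification conditions are known to hold at all feasible points after a generic perturbation of semialgebraic constraints [4,9]. Schneider [19] proved that Condition 1 holds at all common points of two convex bodies after almost every rigid motion. However, Condition 1 does not imply invertibility, even for semialgebraic sets (Example 2).

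In this paper we translate the sets and discard no point $p$. The results are as follows.

- Suppose that each set is definable or has a $C^{1,1}$ boundary. For almost every translation for which the sets meet, all generalized Jacobians at the solution are invertible for every $p$ (Theorem 1). Condition 1 is not assumed. Definable sets may have corners, points of infinite curvature and empty interior.
- The conclusion of Theorem 1 fails for $C^{1,\alpha}$ boundaries, $\alpha<1$, in $\mathbb R^3$, and for piecewise $C^k$ boundaries, $k\ge2$, in $\mathbb R^{k+3}$. In the latter example Condition 1 itself fails on an open set of translations.
- Suppose that each set is definable or has a $C^3$ boundary. On any compact set of points $p$ at which invertibility holds, and for bounded starting points, a safeguarded Newton method converges superlinearly with a uniform bound on the number of iterations (Theorem 2).

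The last statement does not follow from the local theory in [2,17], because the neighbourhoods in that theory are not uniform in $p$.

## 2. Problem reformulation

For $u=(u_1,\dots,u_n)\in\mathbb R^{mn}$ put

$$x(u)=\frac{u_1+\dots+u_n-p}{n-1},\qquad F_i(u)=P_{E_i}(u_i)-x(u),\qquad F=(F_1,\dots,F_n).$$

This is the map of [20] in the variables $u_i=p-z_i$. The substitution does not affect Newton's iteration. With $x=x(u)$ and $s_i=u_i-x$, the equation $F(u)=0$ becomes

$$x+s_1+\dots+s_n=p,\qquad s_i\in N_{E_i}(x),\quad i=1,\dots,n. \tag{1}$$

Conversely, every solution of (1) gives a zero $u_i=x+s_i$ of $F$. It follows that $x(u)=P_E(p)$ at each zero, and that the set of zeros is convex.

We denote Clarke's generalized Jacobian by $\partial$. For a Lipschitz map $G$, the set $\partial G(u)$ is compact and convex, and is upper semicontinuous in $u$. We shall use two theorems from [5, Sections 2.6 and 7.1].

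- *Mean value theorem:* $G(u)-G(u')=M(u-u')$ for some $M$ in the convex hull of $\partial G([u,u'])$.
- *Inverse function theorem:* if all matrices in $\partial G(u)$ are invertible, then $G$ has a Lipschitz local inverse at $u$.

The map $P_C$ is the nonexpansive gradient of a convex function. Hence every $M\in\partial P_C(u)$ is symmetric, with $0\preceq M\preceq I_m$. With $L=[I_m\cdots I_m]^T$, the set $\partial F(u)$ consists of the matrices

$$J=\operatorname{diag}(M_1,\dots,M_n)-\frac1{n-1}LL^T,\qquad M_i\in\partial P_{E_i}(u_i). \tag{2}$$

In particular, it does not depend on $p$. The following observation is contained in the proof of [20, Theorem 2].

**Lemma 1.** *The kernel of $J$ consists of the vectors $(v_1,\dots,v_n)$ with $M_iv_i=0$ for all $i$ and $v_1+\dots+v_n=0$.*

**Proof.** Such vectors clearly belong to the kernel. Conversely, $Jv=0$ means that $M_iv_i=w$ for all $i$, where $(n-1)w=\sum_i v_i$. Since $M_i^2\preceq M_i$, we have $\langle w,v_i\rangle\ge\|w\|^2$. Summation gives $(n-1)\|w\|^2\ge n\|w\|^2$, so $w=0$. □

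**Definition 1.** A point $p$ is *regular* if $F$ has a zero $u^*$ at which all matrices in $\partial F(u^*)$ are invertible.

Such a zero is isolated by the inverse function theorem, and hence unique by convexity. Since $p$ enters $F$ only through an additive term, the same theorem shows that $u^*=u^*(p)$ is continuous on the set of regular points.

## 3. Semi-smooth Newton algorithm

We first specify the sets to be considered. A set has a $C^{1,1}$ boundary if it has nonempty interior and its outer unit normal is unique and locally Lipschitz on the boundary.

An *o-minimal structure* is a collection of Boolean algebras of subsets of the spaces $\mathbb R^d$. It contains the semialgebraic sets and is closed under products and coordinate projections, and its subsets of $\mathbb R$ are finite unions of points and intervals. A set is *definable* if it belongs to such a structure, and a map is definable if its graph is. Examples are polyhedra, semidefinite cones, $\ell_q$ balls and the exponential cone.

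We use definable choice, $C^2$ cell decomposition, the monotonicity theorem and uniform finiteness; see [8]. A structure is *polynomially bounded* if its functions of one variable grow at most polynomially. The semialgebraic structure is an example. In such a structure, a definable function that tends to zero as $\lambda\to\infty$ is $O(\lambda^{-\gamma})$ for some $\gamma>0$ [8, Section 4].

If $C$ is definable, then so are $P_C$ and the graph of $\partial P_C$. The chain rule for definable Lipschitz functions [6, Theorem 5.8], applied to each coordinate of $P_C$, gives the following. For every piecewise $C^1$ curve $u(\tau)$ and almost every $\tau$,

$$\frac{d}{d\tau}P_C(u(\tau))=M\dot u(\tau)\qquad\text{for all }M\in\partial P_C(u(\tau)). \tag{3}$$

To globalize Newton's method we use the Douglas–Rachford map. Safeguards of this kind are well known; see, e.g., [22]. Put

$$Q=I-\frac2{n+1}LL^T,\qquad T(u)=u-QF(u),\qquad \rho(u)=\|QF(u)\|.$$

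Let $P(u)=(P_{E_i}(u_i))_i$, and let $S(y)=L(p+L^Ty)/(n+1)$. The map $S$ is the proximal map of the function that equals $\frac12\|x-p\|^2$ at $Lx$ and $+\infty$ elsewhere. Substituting $P(u)=F(u)+Lx(u)$ gives

$$T(u)=u+S(2P(u)-u)-P(u).$$

Thus $T$ and $I-T$ are firmly nonexpansive [14]. The eigenvalues of $Q$ are $1$ and $-(n-1)/(n+1)$. Consequently, if $F(u^*)=0$, then

$$\tfrac13\|F(u)\|\le\rho(u)\le\|u-u^*\|,\qquad \rho(Tu)\le\rho(u),\qquad \|Tu-u^*\|^2\le\|u-u^*\|^2-\rho(u)^2. \tag{4}$$

**Algorithm 1.** Given $u^k$, stop if $F(u^k)=0$. Otherwise choose any $J\in\partial F(u^k)$. If $J$ is invertible, compute

$$\hat u=u^k-J^{-1}F(u^k).$$

If $\hat u$ is defined, $\|\hat u-u^k\|\le1$ and $\rho(\hat u)\le\rho(u^k)/2$, set $u^{k+1}=\hat u$. We call this a *Newton step*; it is the step of [20]. In all other cases set $u^{k+1}=T(u^k)$.

The error of a Newton step is controlled by

$$\omega_C(a,r)=\frac1r\max\big\{\|P_C(u)-P_C(a)-M(u-a)\|:\ \|u-a\|\le r,\ M\in\partial P_C(u)\big\}\le2.$$

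**Example 1.** Let $C=[0,\infty)$. For each $a$, the quantity $\omega_C(a,r)$ vanishes when $r$ is small. But $\omega_C(r,r)\ge1$ for all $r>0$, as the choice $u=0$, $M=0$ shows. So even for a half-line, the convergence $\omega_C(a,r)\to0$ is not uniform in $a$. □

## 4. Main theorem

For $t=(t_1,\dots,t_n)\in\mathbb R^{mn}$ we consider Problem 1 for the translates $E_i+t_i$.

**Theorem 1.** *Suppose that each $E_i$ is definable or has a $C^{1,1}$ boundary. There is a set $\Sigma\subset\mathbb R^{mn}$ of Lebesgue measure zero with the following property. If $t\notin\Sigma$ and the sets $E_i+t_i$ have a common point, then every $p\in\mathbb R^m$ is regular for these sets.*

*If all $E_i$ are definable in one structure, then $\Sigma$ can be chosen closed and definable, of dimension less than $mn$.*

When the $E_i$ have a common interior point, the translates meet for all small $t$.

The proof works with the set

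$$\Lambda(C)=\{(P_C(u),v):\ u\in\mathbb R^m,\ Mv=0\text{ for some }M\in\partial P_C(u)\}.$$

We compare two conditions at a point $x\in E$. The first is that of [20].

**Condition 1.** *The only vectors $v_i\in\operatorname{span}N_{E_i}(x)$ with $\sum_iv_i=0$ are $v_1=\dots=v_n=0$.*

**Condition 2.** *The only vectors $v_i$ with $(x,v_i)\in\Lambda(E_i)$ and $\sum_iv_i=0$ are $v_1=\dots=v_n=0$.*

The proof of Theorem 1 follows five lemmas.

### 4.1. Auxiliary lemmas

**Lemma 2.** *Let $E_1,\dots,E_n$ be arbitrary closed convex sets with $E\neq\emptyset$. Every $p$ is regular if and only if Condition 2 holds at every $x\in E$. In that case Condition 1 also holds at every $x\in E$.*

**Proof.** Assume Condition 2 on $E$, and let $x\in E$. If $s\in N_{E_i}(x)$, then $P_{E_i}$ is constant on the segment $[x,x+\tau s]$ for $\tau>0$. Applying the mean value theorem and letting $\tau\to0$, we find $M\in\partial P_{E_i}(x)$ with $Ms=0$. Thus $(x,s)\in\Lambda(E_i)$.

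It follows that normal vectors $s_i\in N_{E_i}(x)$ can sum to zero only if they all vanish. By [18, Theorem 6.42], this implies $N_E(x)=\sum_iN_{E_i}(x)$. Hence (1) is solvable for every $p$. At a solution, all matrices (2) are invertible by Lemma 1 and Condition 2.

Conversely, suppose that Condition 2 fails at $x$. Then there are $u_i$, matrices $M_i\in\partial P_{E_i}(u_i)$ and vectors $v_i\in\ker M_i$, not all zero, with $P_{E_i}(u_i)=x$ and $\sum_iv_i=0$. For $p=x+\sum_i(u_i-x)$, the point $u$ is a zero of $F$ at which a matrix (2) is singular. Since a regular point has only one zero, $p$ is not regular.

Finally, let $v_i\in\operatorname{span}N_{E_i}(x)$ and $\sum_iv_i=0$. Write $v_i=s_i-s_i'$ with $s_i,s_i'\in N_{E_i}(x)$. Both $(s_i)$ and $(s_i')$ solve (1) for $p=x+\sum_is_i$. If this $p$ is regular, then $s_i=s_i'$ for all $i$. □

**Lemma 3.** *If $C$ has a $C^{1,1}$ boundary and $(y,v)\in\Lambda(C)$, then $v\in N_C(y)$ or $-v\in N_C(y)$.*

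**Proof.** Let $y=P_C(u)$, $M\in\partial P_C(u)$, $Mv=0$ and $v\neq0$. The matrix $M$ is a convex combination of positive semidefinite limits of derivatives, and each limit with positive weight annihilates $v$. So we may assume that $M=\lim DP_C(u^k)$, where $u^k\to u$.

The derivative equals $I_m$ in the interior of $C$ and does not exist on the boundary. Therefore $u^k\notin C$ for large $k$. Outside $C$ we have

$$w=P_C(w)+d(w)\,\nu(P_C(w)),$$

where $d$ is the distance to $C$ and $\nu$ is the outer unit normal. Subtract this identity at $w=u^k$ from the same identity at $w=u^k+\tau v$, divide by $\tau$, and let $\tau\to0$. If $\lambda$ is a Lipschitz constant of $\nu$ near $y$, we obtain

$$\operatorname{dist}\big(v,\mathbb R\,\nu(P_C(u^k))\big)\le(1+\lambda d(u^k))\,\|DP_C(u^k)v\|.$$

The right-hand side tends to zero, so $v\in\mathbb R\,\nu(y)$. □

Lemmas 1 and 3 already give the theorem of [20] for $C^{1,1}$ boundaries.

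For a nonempty compact convex set $A$, let $A^v$ be the set of maximizers of $\langle v,\cdot\rangle$ on $A$. In particular, $A^0=A$. A *cap* of a convex body is its nonempty intersection with a closed half-space. We need the following consequence of the cap covering theorem [11,1]:

*For every convex body $K\subset\mathbb R^d$ and every $\eta>0$, the boundary of $K$ is covered by finitely many caps of total volume less than $\eta$.*

The next lemma is an argument of the type introduced in [11] and developed in [16]. We include its proof.

**Lemma 4.** *For nonempty compact convex sets $A,B\subset\mathbb R^d$, the set $\bigcup_{v\ne0}(A^v-B^v)$ has measure zero.*

**Proof.** Let $K=A+B$. If $K$ has empty interior, then $A-B$ lies in a hyperplane and we are done.

Otherwise, cover the boundary of $K$ by caps $K_j=\{z\in K:\langle e_j,z\rangle\ge c_j\}$ of total volume less than $\eta$. Choose $a_j\in A^{e_j}$ and $b_j\in B^{e_j}$.

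Let $a\in A^v$ and $b\in B^v$, with $v\ne0$. Then $a+b$ is a boundary point of $K$, so it belongs to some $K_j$. By the choice of $a_j$ and $b_j$, the points $a+b_j$ and $a_j+b$ also belong to $K_j$. Hence

$$a-b\in (K_j-K_j)+(a_j-b_j).$$

The Rogers–Shephard inequality states that $\operatorname{vol}(K_j-K_j)\le\binom{2d}{d}\operatorname{vol}K_j$. So our set has outer measure at most $\binom{2d}{d}\eta$, and $\eta$ is arbitrary. □

**Definition 2.** A set $\Lambda\subset\mathbb R^m\times\mathbb R^m$ is *thin* if there is a countable family of pairs $(A,B)$ of nonempty compact convex sets such that every $(y,v)\in\Lambda$ satisfies $y\in A^v-B^v$ for one of these pairs.

**Lemma 5.** *Let $\Lambda_1,\dots,\Lambda_n$ be thin. Let $\Sigma$ be the set of all $t\in\mathbb R^{mn}$ for which there are $x\in\mathbb R^m$ and $v=(v_1,\dots,v_n)\neq0$ with*

$$v_1+\dots+v_n=0,\qquad (x-t_i,v_i)\in\Lambda_i,\quad i=1,\dots,n.$$

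*Then $\Sigma$ has measure zero.*

**Proof.** Let $\Pi$ be the orthogonal projection of $\mathbb R^{mn}$ on $W=\ker L^T$. Take $t\in\Sigma$, with corresponding $x$ and $v\in W\setminus\{0\}$. Choose pairs $(A_i,B_i)$ such that $x-t_i\in A_i^{v_i}-B_i^{v_i}$, and put $A=\prod_iA_i$ and $B=\prod_iB_i$. Then $Lx-t\in A^v-B^v$.

Since $\Pi L=0$ and $\Pi v=v$, it follows that

$$-\Pi t\in(\Pi A)^v-(\Pi B)^v.$$

There are only countably many choices of $(A,B)$. By Lemma 4, applied in $W$, the set $\Pi\Sigma$ is null in $W$. Therefore $\Sigma$ is null in $\mathbb R^{mn}$. □

The last lemma puts smooth and definable sets on the same footing. Its first step, the vanishing of the form $\langle v,dy\rangle$, is the isotropy property that underlies the microlocal Bertini–Sard theorem [13]. Here it is obtained for kernels of generalized Jacobians, which can be larger than the spans of the normal cones.

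**Lemma 6.** *If a closed convex set $C$ is definable or has a $C^{1,1}$ boundary, then $\Lambda(C)$ is thin.*

**Proof.** For large integers $R$, let $C_R=\{y\in C:\|y\|\le R\}$. The pairs $(C_R,\{0\})$ account for all $(y,v)$ with $v\in N_C(y)$, including $v=0$. The pairs $(\{0\},-C_R)$ account for all $(y,v)$ with $-v\in N_C(y)$. By Lemma 3, this settles the $C^{1,1}$ case.

Now let $C$ be definable. Since $A^v$ is unchanged by positive scaling of $v$, it remains to treat the definable set

$$\{(v,y):\ (y,v)\in\Lambda(C),\ \|v\|=1\}.$$

Decompose it into finitely many $C^2$ cells, with the coordinates of $v$ listed first. Let $Z$ be one of the cells, and let $V$ be its projection to the $v$-space. Then $V$ is a $C^2$ cell, and $Z\to V$ is a $C^2$ submersion with connected fibres.

*Step 1: the form $\langle v,dy\rangle$ vanishes on $Z$.* Let $(v(\tau),y(\tau))$ be a definable $C^1$ curve in $Z$. By definable choice there are definable $u(\tau)$ and $M(\tau)\in\partial P_C(u(\tau))$ with

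$$P_C(u(\tau))=y(\tau),\qquad M(\tau)v(\tau)=0.$$

The curve $u$ is $C^1$ off a finite set. By (3) and the symmetry of $M$, for almost every $\tau$,

$$\langle v,\dot y\rangle=\langle v,M\dot u\rangle=\langle Mv,\dot u\rangle=0.$$

By continuity, $\langle v,\dot y\rangle=0$ for all $\tau$. Every tangent vector of a cell is the velocity of such a curve, so the claim follows.

*Step 2: a quadratic estimate.* By Step 1, we have $d\langle v,y\rangle=\langle y,dv\rangle$ on $Z$. In particular, $\langle v,y\rangle$ is constant on each fibre of $Z\to V$. Thus there is a $C^2$ function $H$ on $V$ such that, for all $(v,y)\in Z$,

$$H(v)=\langle v,y\rangle,\qquad dH(v)=\langle y,\cdot\rangle\ \text{ on }T_vV. \tag{5}$$

Cover $V$ by countably many sets $\varphi(U)$, where $U$ is a closed ball and $\varphi$ is a $C^2$ parametrization that is bi-Lipschitz on $U$. Accordingly, $Z$ is a countable union of sets

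$$Z'=\{(v,y)\in Z:\ v\in\varphi(U),\ \|y\|\le R\}.$$

Fix a nonempty $Z'$, and take $(v,y),(v',y')\in Z'$, with $v=\varphi(w)$ and $v'=\varphi(w')$. Consider the function $\langle y',\varphi\rangle-H\circ\varphi$ on $U$. By (5), it vanishes together with its gradient at $w'$, and its value at $w$ is $\langle v,y'-y\rangle$. Its second derivatives are bounded uniformly for $\|y'\|\le R$. Taylor's formula therefore gives $\lambda>0$, depending only on $Z'$, such that

$$\langle v,y'-y\rangle\le\lambda\|v-v'\|^2. \tag{6}$$

If $V$ is a point, then (6) follows directly from (5).

*Step 3: construction of the pair.* Let $A$ be the closed convex hull of the points $y+2\lambda v$, where $(v,y)\in Z'$. Let $B$ be the closed ball of radius $2\lambda$ about the origin. As $v$ and $v'$ are unit vectors, (6) gives

$$\big\langle v,(y'+2\lambda v')-(y+2\lambda v)\big\rangle=\langle v,y'-y\rangle-\lambda\|v-v'\|^2\le0.$$

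Hence $y+2\lambda v\in A^v$. Since $2\lambda v\in B^v$, we conclude that $y\in A^v-B^v$ for all $(v,y)\in Z'$. □

**Proof of Theorem 1.** The sets $\Lambda_i=\Lambda(E_i)$ are thin by Lemma 6. Let $\Sigma$ be the null set of Lemma 5. A pair $(x,v)$ belongs to $\Lambda(E_i+t_i)$ exactly when $(x-t_i,v)\in\Lambda(E_i)$. So for $t\notin\Sigma$, the translates satisfy Condition 2 at all their common points. If they have a common point, then every $p$ is regular by Lemma 2.

If all $E_i$ are definable in one structure, then so is $\Sigma$. A definable null set has dimension less than $mn$, and its closure has the same dimension. We replace $\Sigma$ by its closure. □

If $C$ has merely a $C^1$ boundary, the first paragraph of the proof of Lemma 6 shows that $\{(y,v):y\in C,\ v\in\operatorname{span}N_C(y)\}$ is thin. By Lemma 5, almost all translates of convex sets with $C^1$ boundaries satisfy Condition 1 at every common point. This justifies the remark in [20] for smooth sets.

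### 4.2. The hypotheses cannot be omitted

**Example 2.** Let $g:\mathbb R\to\mathbb R$ be convex and $C^1$, and put

$$E_1=\{x\in\mathbb R^3:x_2\ge g(x_1)\},\qquad E_2=\{x\in\mathbb R^3:x_3\ge g(x_1)\}.$$

All translates of these sets have common interior points. Their normals are multiples of vectors of the forms $(*,-1,0)$ and $(*,0,-1)$, so Condition 1 always holds.

Suppose that $g'$ is not Lipschitz in any neighbourhood of $\tau$. Choose $\tau_k\ne\tau_k'$, both tending to $\tau$, such that $|g'(\tau_k)-g'(\tau_k')|/|\tau_k-\tau_k'|\to\infty$. For fixed $b$, let

$$y(\sigma)=(\sigma,g(\sigma),b),\qquad u(\sigma)=y(\sigma)+(g'(\sigma),-1,0).$$

Then $P_{E_1}(u(\sigma))=y(\sigma)$. Up to sign, the direction of $u(\tau_k)-u(\tau_k')$ tends to $e_1=(1,0,0)$, while

$$\|y(\tau_k)-y(\tau_k')\|=o\big(\|u(\tau_k)-u(\tau_k')\|\big).$$

The mean value theorem gives $M\in\partial P_{E_1}(u(\tau))$ with $Me_1=0$. The same argument applies to $E_2$. Thus $(y,\pm e_1)\in\Lambda(E_i)$ for every boundary point $y$ of $E_i$ with first coordinate $\tau$.

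(a) For $g(\tau)=|\tau|^{3/2}$, the sets are semialgebraic and Condition 2 fails at the origin. So Condition 1 does not imply invertibility for semialgebraic sets.

(b) Enumerate the rationals as $q_1,q_2,\dots$, and let $g'$ be a primitive of

$$\sum_j2^{-j}\log^+\frac1{|\tau-q_j|}.$$

This function belongs to $L^q(\mathbb R)$ for all finite $q\ge1$, and is essentially unbounded on every interval. Hence the boundaries are $C^{1,\alpha}$ for all $\alpha<1$, and $g'$ is Lipschitz on no interval. For every translation the two boundaries meet, and Condition 2 fails where they do. By Lemma 2, the conclusion of Theorem 1 fails for every $t$. □

**Example 3.** Let $k\ge2$. By Whitney's construction [23], there is a compactly supported $C^k$ function $\phi$ on $\mathbb R^{k+1}$ whose critical values contain an interval. In $\mathbb R^{k+3}$, with coordinates $(w,\alpha,\beta)$, put

$$E_1=\{\beta\ge\lambda\|w\|^2+|\alpha-\phi(w)|\},\qquad E_2=\{\alpha\le0\}.$$

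For large $\lambda$, the set $E_1$ is the intersection of two convex sets whose $C^k$ boundaries cross transversally. All translates of $E_1$ and $E_2$ have common interior points.

Up to a common translation, the translates are $E_1$ and $\{\alpha\le c\}$, where $c$ is a nonzero linear function of $t$. Suppose that $c=\phi(w)$ and $\nabla\phi(w)=0$. At the point $(w,c,\lambda\|w\|^2)$, both vectors $(2\lambda w,\pm1,-1)$ are normal to $E_1$, and their difference is normal to the half-space. So Condition 1 fails for a nonempty open set of translations. By Lemma 2, so does the conclusion of Theorem 1. In particular, the rigid motions in Schneider's theorem [19] cannot in general be replaced by translations. □

## 5. Uniform rate of convergence

If Algorithm 1 stops, we regard its sequence as constant from then on.

**Theorem 2.** *Suppose that each $E_i$ is definable or has a $C^3$ boundary. Let $\mathcal P$ be a compact set of regular points, and let $\mathcal U\subset\mathbb R^{mn}$ be bounded. There is a constant $c$ such that the following hold for all $p\in\mathcal P$, all $u^0\in\mathcal U$, all choices of the matrices $J$ in Algorithm 1, and all $0<\varepsilon\le10^{-2}$.*

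*(a) At most $c$ iterations are not Newton steps, and $u^k\to u^*(p)$ Q-superlinearly.*

*(b) We have $\|x(u^k)-P_E(p)\|\le\varepsilon$ for $k\ge c\log(1/\varepsilon)/\log\log(1/\varepsilon)$.*

*(c) If each $E_i$ is definable in a polynomially bounded structure or has a $C^3$ boundary, the same holds for $k\ge c\log\log(1/\varepsilon)$.*

*(d) If all boundaries are $C^3$, the same holds for $k\ge\log_2\log(1/\varepsilon)+c$.*

Example 1 shows that there can be arbitrarily small scales at which linearization is inaccurate. The next lemma confines these scales to the neighbourhoods of boundedly many values. It is a uniform version of the semi-smoothness theorem of Bolte, Daniilidis and Lewis [2], whose proof also rests on definable curves.

**Lemma 7.** *Let a closed convex set $C$ be definable or have a $C^3$ boundary, and let $R>0$. There are $N$ and $c$ such that each $a$ with $\|a\|\le R$ admits a nonempty set $\mathcal S(a)$ of at most $N$ real numbers for which*

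$$\omega_C(a,r)\le c/d,\qquad\text{where } d=\operatorname{dist}\big(\log(1/r),\mathcal S(a)\big),\quad 0<r\le1.$$

*In the polynomially bounded case and in the $C^3$ case, $c/d$ can be replaced by $ce^{-\gamma d}$, with $\gamma>0$ independent of $a$. In the $C^3$ case, if $b$ is the distance from $a$ to the boundary of $C$, then*

$$\omega_C(a,r)\le cr\quad\text{for }r<b,\qquad\quad \omega_C(a,r)\le cr+2b/r\quad\text{for }r\ge b. \tag{7}$$

**Proof.** Let $C$ be definable. Choose $u(a,r)$ and $M(a,r)$ definably so that they attain the maximum in $\omega_C(a,r)$, for all $a\in\mathbb R^m$ and $r>0$. Put

$$\xi=\frac{u-a}r,\qquad \zeta=\frac{P_C(u)-P_C(a)}r.$$

Both vectors have norm at most one.

By the monotonicity theorem and uniform finiteness, the half-line $r>0$ is divided by at most $N$ breakpoints into open intervals on which $\omega_C(a,\cdot)$ and all coordinates of $\xi$ and $\zeta$ are $C^1$ and monotone. The breakpoints depend definably on $a$, and $N$ does not depend on $a$. We include $r=1$ among them. Let $\mathcal S(a)$ be the set of values of $\log(1/r)$ at the breakpoints.

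Differentiating in $r$ and using (3), we get, almost everywhere,

$$r\xi'=u'-\xi,\qquad r\zeta'=Mu'-\zeta.$$

It follows that

$$\omega_C(a,r)=\|M\xi-\zeta\|=r\|\zeta'-M\xi'\|\le r(\|\zeta'\|+\|\xi'\|).$$

On each of our intervals, each of the $2m$ coordinates has variation at most $2$. So the integral of $\omega_C(a,r)\,dr/r$ over the interval is at most $4m$.

If $d>0$, then $(re^{-d},re^d)$ contains no breakpoint. By monotonicity, $\omega_C(a,\cdot)\ge\omega_C(a,r)$ on $(re^{-d},r)$ or on $(r,re^d)$. Hence $d\,\omega_C(a,r)\le4m$.

For $\lambda>1$, let $\Omega(\lambda)$ be the supremum of $\omega_C(a,r)$ over all $(a,r)$ such that $(r/\lambda,\lambda r)$ contains no breakpoint of $a$. This function is definable, and $\Omega(\lambda)\le\min\{2,4m/\log\lambda\}$. In a polynomially bounded structure it follows that $\Omega(\lambda)\le c\lambda^{-\gamma}$. Taking $\lambda=e^d$ gives the exponential bound.

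Now let the boundary be $C^3$. Then $P_C$ has two branches. One is the identity. The other is the nearest-point map to the boundary, which is $C^2$ on a neighbourhood of $\mathbb R^m\setminus\operatorname{int}C$. Since $\omega_C\le2$, it suffices to prove (7) for $r$ below a fixed small threshold.

If $r<b$, only one branch occurs in the ball of radius $r$ about $a$, and Taylor's formula applies. If $r\ge b$, choose a boundary point $\bar a$ with $\|\bar a-a\|=b$. The two branches agree at $\bar a$, and every $M\in\partial P_C(u)$ is a convex combination of the derivatives of the branches active at $u$. Therefore

$$\|P_C(u)-P_C(\bar a)-M(u-\bar a)\|\le cr^2\qquad\text{for }\|u-a\|\le r.$$

Replacing $\bar a$ by $a$ adds at most $2b$. This proves (7). The other bounds follow from (7), with $\gamma=1$ and $\mathcal S(a)=\{0,\log(1/b)\}$; the second element is omitted if it is not finite. □

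**Proof of Theorem 2.** All constants and bounds below are independent of $p\in\mathcal P$, of $u^0\in\mathcal U$ and of the choices of $J$. Write $u^*=u^*(p)$, $e_k=\|u^k-u^*\|$ and $\rho_k=\rho(u^k)$. By (4), the sequence $\rho_k$ is nonincreasing. Only iterations with $\rho_k>0$ need to be considered.

*Step 1: a uniform error bound.* The set $u^*(\mathcal P)$ is compact. By upper semicontinuity and compactness, there are $0<\delta\le1$ and $\kappa\ge1$ such that every matrix in the convex hull of $\bigcup_{\|u-u^*\|\le\delta}\partial F(u)$ has an inverse of norm at most $\kappa$. The mean value theorem and (4) give

$$\|u-u^*\|\le3\kappa\rho(u)\qquad\text{for }\|u-u^*\|\le\delta. \tag{8}$$

Suppose that $\|u-u^*\|>\delta$. Let $h$ be the unit vector in the direction of $u-u^*$, and put $w=u^*+\delta h$. The map $G=I-T$ is firmly nonexpansive, hence monotone, and $G(u^*)=0$. Therefore

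$$\rho(u)\ge\langle G(u),h\rangle\ge\langle G(w),h\rangle\ge\frac{\rho(w)^2}{\delta}\ge\frac{\delta}{9\kappa^2}=:\bar\rho.$$

So $\rho(u)<\bar\rho$ implies $\|u-u^*\|\le\delta$, and then (8) applies.

*Step 2: the initial phase.* The numbers $\rho_0\le e_0$ are bounded. Each Newton step halves $\rho_k$, so only boundedly many Newton steps occur while $\rho_k\ge\bar\rho$. Each of them increases $e_k$ by at most one, and the other steps do not increase $e_k$. Hence $e_k\le D$ in this phase, for a constant $D$.

By (4), a run of consecutive steps of $T$ in this phase has length at most $D^2/\bar\rho^2$. Thus $\rho_k<\bar\rho$ after a bounded number of iterations. From now on we consider only such $k$.

*Step 3: a linear rate.* Put $r_k=3\kappa\rho_k$ and $\ell_k=\log(1/r_k)$. Then

$$e_k\le r_k\le3\kappa e_k,\qquad r_k<1/3.$$

By (4) and (8), a step of $T$ multiplies $e_k^2$ by at most $1-1/(9\kappa^2)$. A Newton step halves $r_k$. Hence there is a constant $q$ such that $r_{k+q}\le r_k/2$. In particular,

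$$\text{an interval of length }h\text{ contains }\ell_k\text{ for at most }q(1+h/\log2)\text{ indices }k. \tag{9}$$

*Step 4: the Newton estimate.* The linear part of $F$ cancels in $F(u^k)-J(u^k-u^*)$. Together with (4), this gives

$$3\kappa\rho(\hat u)\le3\kappa\|\hat u-u^*\|\le\theta_kr_k,\qquad \theta_k=3\kappa^2\sum_{i=1}^n\omega_{E_i}(u_i^*,r_k). \tag{10}$$

If $\theta_k\le1/2$, then $\rho(\hat u)\le\rho_k/2$ and $\|\hat u-u^k\|\le2r_k<1$. So the Newton step is accepted, and $r_{k+1}\le\theta_kr_k$.

Let $\mathcal S$ be the union of the sets given by Lemma 7 for $E_i$ at $u_i^*$. It has at most $N$ elements, for a constant $N$. Put $d_k=\operatorname{dist}(\ell_k,\mathcal S)$. Then $\theta_k\le c_1/d_k$.

A step that is not a Newton step must have $d_k\le2c_1$. By (9), there are boundedly many such steps. Moreover, $d_k\to\infty$, so $e_{k+1}/e_k\le3\kappa\theta_k\to0$. This proves (a).

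*Step 5: counting the iterations.* We have $\|x(u^k)-P_E(p)\|\le2r_k$. So it suffices to count the indices with $\ell_k<\ell:=\log(2/\varepsilon)$. By (9), we may assume that $\ell$ is large.

For (b), only $O(\sqrt\ell)$ indices have $d_k\le\sqrt\ell$, again by (9). Every other step increases $\ell_k$ by at least $\frac12\log\ell-\log c_1$. The total is $O(\ell/\log\ell)$.

For (c), we have $\theta_k\le c_2e^{-\gamma d_k}$. Hence $\ell_{k+1}-\ell_k\ge\gamma d_k/2$ whenever $d_k$ exceeds a constant, and (9) bounds the number of remaining indices. For large $j$, the values $\ell_k$ with $2^j\le d_k<2^{j+1}$ lie in $N$ intervals of length $2^{j+2}$ and are at least $\gamma2^{j-1}$ apart. There are at most $N(1+8/\gamma)$ of them. Also, at most $1+2/\gamma$ indices satisfy both $\ell_k<\ell$ and $d_k\ge\ell$. Summation over $j\le\log_2\ell$ gives $O(\log\ell)$.

For (d), let $b_i$ be the distance from $u_i^*$ to the boundary of $E_i$. Let $\beta_k$ be the largest $b_i$ that does not exceed $r_k$, with $\beta_k=0$ if there is none. By (7) and (10), every Newton step satisfies

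$$r_{k+1}\le c_3(r_k^2+\beta_k).$$

If $\beta_k=b_i>r_k^2$ at a Newton step, then $r_{k+1}\le2c_3b_i$. By Step 3, the sequence falls below $b_i$ after boundedly many further iterations, and it stays there. So this case occurs boundedly often for each $i$.

In view of (a), all but boundedly many iterations therefore satisfy $2c_3r_{k+1}\le(2c_3r_k)^2$, and the others do not increase $r_k$. Since $2c_3r_k\le1/2$ after boundedly many iterations, (d) follows. □

## 6. Applications

Algorithm 1 fits the distributed setting of [20], in which node $i$ evaluates $P_{E_i}$ and one of its generalized Jacobians. An iteration needs at most two rounds of communication, one at $u^k$ and one at $\hat u$.

A projection on a fixed intersection is often called repeatedly by another algorithm, such as the projected gradient method. The points $p$ are then produced by that algorithm and cannot be assumed generic. Theorems 1 and 2 give a guarantee that covers all of them.

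**Corollary 1.** *Let $E_1,\dots,E_n$ be closed convex semialgebraic sets with a common interior point. For all small $t$ outside a closed semialgebraic set of dimension less than $mn$, and for every $R>0$, there is a constant $c$ with the following property. For every $p$ with $\|p\|\le R$ and every $0<\varepsilon\le10^{-2}$, Algorithm 1 started at $u^0=Lp$ finds the projection of $p$ on $\bigcap_i(E_i+t_i)$, to accuracy $\varepsilon$, in at most $c\log\log(1/\varepsilon)$ rounds.* □

### 6.1. Conclusions

For convex sets that are definable or have $C^{1,1}$ boundaries, one generic translation with nonempty intersection makes the Newton matrices at the solution invertible for every point to be projected. Examples 2 and 3 show that this cannot be extended to arbitrary convex sets. When each set is definable or has a $C^3$ boundary, invertibility also gives global superlinear convergence, with iteration bounds that are uniform on bounded sets of data.

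The constants in these bounds depend on the sets and on their position, and we have not estimated them. We claim order two only for $C^3$ boundaries. In an exceptional position, Theorem 2 still applies to compact sets of regular points, but it gives no rate at the other points.

## References

[1] I. Bárány, D.G. Larman, Convex bodies, economic cap coverings, random polytopes, Mathematika 35 (1988) 274–291.

[2] J. Bolte, A. Daniilidis, A.S. Lewis, Tame functions are semismooth, Math. Program. 117 (2009) 5–19.

[3] J. Bolte, A. Daniilidis, A.S. Lewis, Generic optimality conditions for semialgebraic convex programs, Math. Oper. Res. 36 (2011) 55–70.

[4] J. Bolte, A. Hochart, E. Pauwels, Qualification conditions in semialgebraic programming, SIAM J. Optim. 28 (2018) 1867–1891.

[5] F.H. Clarke, Optimization and Nonsmooth Analysis, Wiley, New York, 1983.

[6] D. Davis, D. Drusvyatskiy, S. Kakade, J.D. Lee, Stochastic subgradient method converges on tame functions, Found. Comput. Math. 20 (2020) 119–154.

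[7] C. Ding, F. Feng, X. Li, Semismooth Newton methods for degenerate polyhedral projection, arXiv:2607.12551, 2026.

[8] L. van den Dries, C. Miller, Geometric categories and o-minimal structures, Duke Math. J. 84 (1996) 497–540.

[9] D. Drusvyatskiy, A.D. Ioffe, A.S. Lewis, Generic minimizing behavior in semialgebraic optimization, SIAM J. Optim. 26 (2016) 513–534.

[10] R.L. Dykstra, An algorithm for restricted least squares regression, J. Amer. Statist. Assoc. 78 (1983) 837–842.

[11] G. Ewald, D.G. Larman, C.A. Rogers, The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space, Mathematika 17 (1970) 1–20.

[12] H. Gfrerer, J.V. Outrata, Characterizations of the Aubin property of the KKT-mapping in composite optimization by SC derivatives and quadratic bundles, arXiv:2602.05684, 2026.

[13] M. Kashiwara, P. Schapira, Sheaves on Manifolds, Springer, Berlin, 1990.

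[14] P.-L. Lions, B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal. 16 (1979) 964–979.

[15] C.H.J. Pang, Set intersection problems: supporting hyperplanes and quadratic programming, Math. Program. 149 (2015) 329–359.

[16] D. Pavlica, L. Zajíček, On the directions of segments and r-dimensional balls on a convex surface, J. Convex Anal. 14 (2007) 149–167.

[17] L. Qi, J. Sun, A nonsmooth version of Newton's method, Math. Program. 58 (1993) 353–367.

[18] R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

[19] R. Schneider, Convex bodies in exceptional relative positions, J. London Math. Soc. 60 (1999) 617–629.

[20] M. Stošić, J. Xavier, M. Dodig, Projection on the intersection of convex sets, Linear Algebra Appl. 509 (2016) 191–205.

[21] D. Sun, The strong second-order sufficient condition and constraint nondegeneracy in nonlinear semidefinite programming and their implications, Math. Oper. Res. 31 (2006) 761–776.

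[22] A. Themelis, P. Patrinos, SuperMann: a superlinearly convergent algorithm for finding fixed points of nonexpansive operators, IEEE Trans. Automat. Control 64 (2019) 4875–4890.

[23] H. Whitney, A function not constant on a connected set of critical points, Duke Math. J. 1 (1935) 514–517.
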